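# Requantizing Sparse Fine-Tunes of LLMs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse fine-tuning can adapt a large language model by changing 0.1% of its weights, and Hessian-aware quantization can store it in a few bits per weight. We ask whether a sparse update is still sparse after quantization. Suppose that $k$ of the $n$ weights in a row are tuned, and that one quantizer, which does not know the mask, is applied before and after. Nearest rounding changes no other code. GPTQ has smaller error, but one tuned weight can make it rewrite $\Omega(n)$ codes. We show that the optimal order is $\sqrt{kn}$. On randomly rotated Hessians of bounded condition number, every quantizer that improves on nearest rounding by a fixed fraction must move the untuned codes by $\Omega(\sqrt{kn})$ grid steps. This order is attained at an error arbitrarily close to that of GPTQ. For every Hessian, we also give a quantizer that changes at most $\sqrt{kn/24}$ untuned codes in expectation and meets the QuIP error bound up to one logarithm. It expands each rounding error in a Fourier series and feeds back the $p$-th harmonic with damping proportional to $p$.

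## 1 Introduction

Personalizing a large language model (LLM) on a small device requires both a compact model and a compact update. Guo et al. [1] obtain the two together. They select 0.1% of the weights by their squared pre-training gradients, quantize the others to 4 bits, and tune the selected weights by zeroth-order optimization. Their recipe allows any quantizer that aims to minimize the layer error $\mathbb E\langle w-Q(w),x\rangle^2$.

**Sparse Updates Meet Error Feedback.** In this recipe the mask comes before the quantizer. As its authors note, another mask gives another quantized model. Yet they also study task-specific, dynamic and random masks, which a shared quantizer cannot know in advance. The obvious way to serve all masks is to add each update to the weights and quantize the result. A personalized model is then a small patch to the base model only if most codes stay the same. Quantizers such as GPTQ [2] work against this, because they pass each rounding error on to other weights. We are led to ask:

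*Does a sparse fine-tune remain sparse after quantization? How many untuned codes must an accurate quantizer change?*

**Our Proposal: Harmonic Error Feedback.** The rounding error is a sawtooth function of its input. Its $p$-th harmonic has variance of order $p^{-2}$, but every harmonic is equally sensitive to a small shift. We therefore give each harmonic its own feedback matrix and damp the high ones more strongly. The error and the propagation of a perturbation both obey exact second-moment identities.

**Summary of Contributions.** We call the change in the untuned codes the *spill*.

- We prove lower bounds for arbitrary quantizers, with no restriction on their form or running time. On incoherent Hessians, any fixed gain over nearest rounding forces spill (Theorems 1 and 2).
- For every Hessian, we attain spill $O(\sqrt{kn})$ with the error bound of QuIP [3] up to one logarithm (Theorem 3). We know of no earlier sublinear spill bound at this error. GPTQ can have linear spill already for $k=1$ (Proposition 1).
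- For randomly rotated, well-conditioned Hessians, the optimal spill is $\Theta(\sqrt{kn})$ throughout the range of errors between GPTQ and nearest rounding (Theorem 4 and Corollary 1). An update of density $\delta$ thus costs about $\sqrt\delta$ grid steps per weight.

## 2 Background and Related Works

This section defines the model and reviews work on the stability of rounding.

### 2.1 Hessian-Aware Quantization

We consider one row $w\in\mathbb R^n$ of a linear layer, measured in units of the grid step. Its Hessian is $H=\mathbb E\,xx^\top\succeq0$, where $x$ is the layer input. We assume $H\ne0$.

**Definition 1 (Quantizer and error).** A quantizer is a random pair $(Q,u)$, called the seed, consisting of a measurable map $Q:\mathbb R^n\to\mathbb Z^n$ and an offset $u\in\mathbb R^n$. It may depend on $H$. The entries of $Q(w)$ are the *codes*, and $e(w)=Q(w)+u-w$ is the error vector. We assume $\sup_w\mathbb E\|e(w)\|_2^2<\infty$ and set

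$$\mathrm{Err}=\sup_w\ \mathbb E\,e(w)^\top He(w).$$

**Definition 2 (Spill).** For a mask $S\subseteq[n]$, let

$$\mathrm{Spill}(S)=\sup_{w,w'}\Big(\mathbb E\Big[\sum_{i\notin S}|Q_i(w)-Q_i(w')|\Big]^2\Big)^{1/2},$$

where $w$ and $w'$ agree outside $S$ and both runs use the same seed. The *mean spill* $\overline{\mathrm{Spill}}(S)\le\mathrm{Spill}(S)$ uses the first moment instead. We write $\mathrm{Spill}_k=\max_{|S|\le k}\mathrm{Spill}(S)$.

Spill counts grid steps, so it bounds the number of untuned codes that change. For $b$-bit codes the two quantities differ by a factor of at most $2^b$.

Our constructions take $u$ uniform on $[0,1)^n$. This is classical subtractive dither [4], and all rows can share it. Our lower bounds allow any offset, including zero.

**Nearest rounding.** The quantizer $Q(w)=\lfloor w-u\rceil$ has zero spill and error $E_{\rm RTN}=\operatorname{tr}H/12$.

**GPTQ.** For $A\succeq0$, let $U(A)$ be the strictly lower triangular matrix for which column $i$ of $I+U(A)$ minimizes $v^\top Av$ subject to $v_i=1$ and $v_1=\dots=v_{i-1}=0$. With $U=U(H)$, GPTQ computes

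$$y_j=w_j-u_j+\sum_{i<j}U_{ji}\big(\lfloor y_i\rceil-y_i\big),\qquad Q_j(w)=\lfloor y_j\rceil .$$

Its error is $\operatorname{tr}((I+U)^\top H(I+U))/12$. We write $E_{\rm GPTQ}$ for the average of this error over all orders of the coordinates.

Chee et al. [3] show that this feedback is optimal among linear feedback rules. If the eigenvectors of $H$ have entries at most $\mu/\sqrt n$ in magnitude, they bound its error by $\mu^2(\operatorname{tr}H^{1/2})^2/(12n)$. We use the following more general benchmark.

**Definition 3 (Shaping matrix).** A shaping matrix for $H$ is a matrix $G\succeq0$ with the same range as $H$ and with all $G_{ii}\le1$. Its cost is $\Gamma=\operatorname{tr}(HG^+)$.

GPTQ has error at most $\Gamma/12$ in every order (Appendix C.1). The choice $G=H^{1/2}/\max_i(H^{1/2})_{ii}$ gives $\Gamma\le\mu^2(\operatorname{tr}H^{1/2})^2/n$, which recovers the QuIP bound.

### 2.2 Stability of Rounding

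Analyses of GPTQ, including its damped form [3, 5], bound the error of a single run. Spill compares two runs, in the spirit of the Lipschitz algorithms of Kumabe and Yoshida [6].

The closest results concern other rounding problems. Naor et al. [7] round with shared randomness while preserving one coordinate sum, and they change only logarithmically more coordinates than necessary. Their constraint corresponds to a single rank-one Hessian. Gupta et al. [8] maintain low-discrepancy signs for a changing set of vectors in $\mathbb R^r$, with $\widetilde O(r)$ amortized changes per update. Their signs may depend on the history of updates. Gamarnik et al. [9] give barriers for algorithms that are stable under perturbations of a random constraint matrix. Here the matrix is fixed and the point being rounded moves.

We borrow several tools. Fourier expansion of the sawtooth is standard in the analysis of quantization noise [10]. The covariance inequality in Lemma 3 is analogous to that of the Gram–Schmidt walk [11]. Theorem 2 uses Maurey's sampling argument in the form of Oliveira's transfer principle [12]. The exponent $1/2$ also appears in Bourgain's theorem on noise sensitivity [13], which we do not use.

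## 3 Keeping Extreme Sparsity through Quantization

We first show how GPTQ loses sparsity. We then bound what any quantizer can keep, and give a method that matches the bound. All proofs are in the appendix.

### 3.1 The Avalanche Pattern in GPTQ

Shifting the input of a rounding step by a small $d$ changes its error by about $|d|$ in mean square. This is much larger than $d^2$, because the code flips with probability $|d|$. Feedback spreads each flip into many small shifts, and these cause further flips.

**Proposition 1 (One weight rewrites a constant fraction of the row).** *Let $n\ge2$ and $H=X^\top X/(2n)$, where $X\in\mathbb R^{2n\times n}$ has independent standard Gaussian entries. For any $w$, adding $1/2$ to $w_1$ changes at least $n/81$ of the other GPTQ codes, in expectation over $X$ and $u$.*

### 3.2 Theoretical Lower Bounds

The first bound holds for every Hessian. It says that the rounding error of a weight can be compensated only to the extent that this weight moves other codes.

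**Theorem 1 (Cost of one tuned weight).** *Let $\rho_j=\max_{i\ne j}|H_{ij}|$. Every quantizer satisfies*

$$\mathrm{Err}\ \ge\ \sum_{j=1}^n\Big(\frac{H_{jj}}{12}-2\rho_j\,\overline{\mathrm{Spill}}(\{j\})\Big)_+ .$$

Suppose $H$ has unit diagonal and off-diagonal entries $O(n^{-1/2})$. Then error $(1-\varepsilon)E_{\rm RTN}$ forces a mean spill of $\Omega(\varepsilon\sqrt n)$ for the average weight.

The second bound gives the dependence on the mask size.

**Theorem 2 (Cost of $k$ tuned weights).** *Let $h=\max_iH_{ii}$ and $2\le s\le n$. Let $\lambda_s$ be the smallest eigenvalue of any $s\times s$ principal submatrix of $H$. For every quantizer and every partition of $[n]$ into masks $S_1,\dots,S_N$ of size at most $k$,*

$$\mathrm{Err}\ \ge\ \frac n{12}\Big(\lambda_s-\frac{2hk}{s-1}\Big)-\frac{2h}{s-1}\sum_{l=1}^N\mathrm{Spill}(S_l)^2 .$$

### 3.3 Our Proposal: Harmonic Error Feedback

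In $L^2([0,1))$ we have

$$\lfloor y\rceil-y=\sum_{p\ge1}\varphi_p(y),\qquad \varphi_p(y)=\frac{(-1)^p\sin(2\pi py)}{\pi p}.$$

The harmonics are orthogonal. Their variances $\sigma_p^2=1/(2\pi^2p^2)$ sum to $1/12$.

**Definition 4 (Harmonic quantizer).** Given strictly lower triangular matrices $U_1,\dots,U_P$, draw $u$ uniformly from $[0,1)^n$. For $j=1,\dots,n$, compute

$$y_j=w_j-u_j+\sum_{i<j}\sum_{p\le P}(U_p)_{ji}\,\varphi_p(y_i),\qquad Q_j(w)=\lfloor y_j\rceil .$$

GPTQ is the limiting case in which every harmonic uses the same matrix. We instead use the GPTQ matrix with damping $4p$ for harmonic $p$.

**Theorem 3 (Square-root spill for every Hessian).** *Let $G$ be a shaping matrix of cost $\Gamma$, and put $K=\max\{1,\operatorname{tr}H/\Gamma\}$. Take $P=\lceil K/4\rceil$ and $U_p=U(G+4pI)$. The harmonic quantizer has the following properties.*

1. *$\mathrm{Err}\le(6+3\ln K)\,\Gamma/12$.*
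2. *For each mask $S$ of size $k$ there is a number $A_S\le\sqrt{kn/24}$ such that*
$$\overline{\mathrm{Spill}}(S)\le A_S,\qquad \mathrm{Spill}(S)\le A_S+\sqrt{A_S}.$$
3. *If $H$ has rank $r$, the average of $A_S^2$ over masks of size $k$ is at most $\frac34kr\ln(1+\frac n{4r})$.*
4. *For all $w$, $j$ and $t\ge0$, we have $\Pr(|e_j(w)|>\frac12+t)\le2e^{-2t^2}$.*

The spill bound does not depend on the conditioning of $H$ or on the magnitude of the update. For $n=4096$ and $k=4$, which is about the density in [1], fewer than 27 untuned codes change in expectation.

When the benchmark gains a large factor $K$ over nearest rounding, this quantizer gains a factor of order $K/\ln K$. Property 4 shows that a margin of $O(\sqrt{\log n})$ grid levels avoids clipping with high probability. Given $G$, the method needs $P$ matrix factorizations per layer and $O(Pn^2)$ operations per row.

For well-conditioned Hessians we can approach the actual error of GPTQ.

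**Theorem 4 (Approaching GPTQ).** *Let $H$ have condition number at most $\kappa$. For every integer $B\ge1$ there is a harmonic quantizer, in a suitable order of the coordinates, such that for all $k$,*

$$\mathrm{Err}\le E_{\rm GPTQ}+\frac2B\,E_{\rm RTN},\qquad \mathrm{Spill}_k\le2(2B\kappa)^{B/2}\sqrt{kn}.$$

## 4 Consequences

We use the theorems to answer three questions.

- **RQ1:** What is the optimal spill at a prescribed error?
- **RQ2:** Does a low-rank Hessian reduce it?
- **RQ3:** What is gained by fixing the mask before quantization?

### 4.1 RQ1: The Square-Root Law

A Haar-random rotation is the idealized form of the incoherence processing in [3].

**Corollary 1 (Square-root law).** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $H=O^\top H_0O$, where $H_0$ has condition number at most $\kappa$ and $O$ is Haar orthogonal. With probability at least $1-2e^{-cn}$, for all $1\le k\le cn$ and all*

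$$E_{\rm GPTQ}+\varepsilon E_{\rm RTN}\ \le\ D\ \le\ (1-\varepsilon)E_{\rm RTN},$$

*we have*

$$c\sqrt{kn}\ \le\ \inf\{\mathrm{Spill}_k:\mathrm{Err}\le D\}\ \le\ C\sqrt{kn}.$$

The Hessian of Proposition 1 is an example. Its law is rotation invariant, its condition number is bounded with probability tending to one, and $E_{\rm GPTQ}/E_{\rm RTN}\to3/4$ in probability (Appendix D). On this Hessian, improving on nearest rounding by 1% and by 24% both cost $\Theta(\sqrt n)$ for one tuned weight. GPTQ improves on it by 25% and pays $\Omega(n)$ on average.

### 4.2 RQ2: Low-Rank Hessians

Let $H$ have unit diagonal, be a multiple of a rank-$r$ projection, and have off-diagonal entries at most $r^{-1/2}$ in magnitude. The Gram matrix of a union of mutually unbiased bases of $\mathbb R^r$ has these properties.

By Theorem 1, error $(1-\varepsilon)E_{\rm RTN}$ forces a mean spill of at least $\varepsilon\sqrt r/24$ for the average weight. Theorem 3 with $G=H$ has $\Gamma=r$. It gives error at most $\frac rn(6+3\ln\frac nr)E_{\rm RTN}$, and a mean spill of at most $\sqrt{r\ln(1+n/(4r))}$ for the average weight. The rank therefore replaces the width, up to the square root of a logarithm.

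### 4.3 RQ3: The Value of a Transferable Mask

If the mask is known in advance, we can place its coordinates last. GPTQ then has zero spill on that mask and error at most $\Gamma/12$. If the mask is known only to lie in a pool of $m$ coordinates, we place the pool last. The proof of Theorem 3 then gives mean spill at most $\sqrt{km/24}$, since earlier codes do not move.

Theorem 2 shows that, for the Hessians of Corollary 1, no accurate quantizer can give zero spill to every mask of a partition. The transferable mask of [1] was introduced to avoid computing gradients on the device. It has a second benefit: the tuned row can be requantized by changing only $k$ codes.

## 5 Conclusion

For incoherent, well-conditioned Hessians, a quantizer that does not know the mask must pay a spill of order $\sqrt{kn}$ to improve on nearest rounding. Harmonic feedback attains this order.

Our results are theoretical, and we have not measured the method on an LLM. They concern uniform grids and codes that are a function of the current weights and the seed. They do not restrict procedures that edit previously stored codes. The upper bounds require the two weight vectors to be independent of the seed. We leave open whether the factor $\ln K$ in Theorem 3 can be removed, and whether the constant in Theorem 4 can be made polynomial in $B$.

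# Appendix

Appendix A lists notation. Appendix B proves the lower bounds and Appendix C the upper bounds. Appendix D treats random Hessians.

## A Notations

| Symbol | Meaning |
|---|---|
| $\lfloor y\rceil$ | the nearest integer $\lfloor y+\frac12\rfloor$ |
| $G^+$ | the pseudoinverse of $G$ |
| $U_{\cdot i}$ | column $i$ of $U$ |
| $u_{<j}$ | $(u_1,\dots,u_{j-1})$ |
| $w_{-j}$ | all coordinates of $w$ except $w_j$ |
| $\lVert M\rVert_{1\to1}$ | the largest absolute column sum of $M$ |

## B Lower Bounds

Throughout this section $w$ is uniform on $[0,1)^n$ and independent of the seed, so $\mathrm{Err}\ge\mathbb E\,e^\top He$. Given the seed and $w_{-j}$, the variable $e_j$ is uniform modulo 1, because $e_j\equiv u_j-w_j$.

### B.1 Proof of Theorem 1

Let $w^{(j)}$ be $w$ with coordinate $j$ resampled, and put $I_{ij}=\mathbb E|Q_i(w)-Q_i(w^{(j)})|$. Then $\sum_{i\ne j}I_{ij}\le\overline{\mathrm{Spill}}(\{j\})$. We construct a bounded test vector $g$ that correlates with $e$.

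**Diagonal terms.** Condition on the seed and $w_{-j}$, and let $F$ be the conditional distribution function of $e_j$. Since $e_j$ is uniform modulo 1, $F$ is 1-Lipschitz. Set $g_j=F(e_j)-\frac12$. This variable is conditionally uniform on $[-\frac12,\frac12]$. For a conditionally independent copy $(e_j',g_j')$, monotonicity and the Lipschitz bound give $(e_j-e_j')(g_j-g_j')\ge(g_j-g_j')^2$. Therefore

$$\mathbb E\,e_jg_j\ \ge\ \mathbb E\,g_j^2=\tfrac1{12}.\tag{1}$$

**Off-diagonal terms.** Given the seed and $w^{(j)}$, the variable $g_j(w)$ has mean zero. For any integrable $f$, which may depend on the seed, it follows that

$$|\mathbb E\,f(w)g_j(w)|\le\tfrac12\,\mathbb E|f(w)-f(w^{(j)})|.\tag{2}$$

Let $i\ne j$. Taking $f=e_i$ gives $|\mathbb E\,e_ig_j|\le I_{ij}/2$. To take $f=g_i$, write

$$g_i(w)+\tfrac12=\int_0^1\mathbf 1\{Q_i(t,w_{-i})-t\le Q_i(w)-w_i\}\,dt .$$

Resampling $w_j$ changes the indicator only if it changes $Q_i(w)$ or $Q_i(t,w_{-i})$. For uniform $t$, each of these events has probability at most $I_{ij}$. Hence (2) gives $|\mathbb E\,g_ig_j|\le I_{ij}$.

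**Conclusion.** Fix $T\subseteq[n]$, and let $g$ have entries $g_j$ on $T$ and zero elsewhere. Since $H\succeq0$, we have $e^\top He\ge2e^\top Hg-g^\top Hg$. Taking expectations and using (1),

$$\mathrm{Err}\ge\sum_{j\in T}\Big(\frac{H_{jj}}{12}-2\sum_{i\ne j}|H_{ij}|I_{ij}\Big).$$

Choose $T$ to be the set of positive summands. ∎

### B.2 Proof of Theorem 2

**Lemma 1 (Transfer from sparse vectors; cf. [12]).** *For all $b\in\mathbb R^n$,*

$$b^\top Hb\ge\lambda_s\|b\|_2^2-\frac h{s-1}\|b\|_1^2 .$$

*Proof.* Assume $b\ne0$. Draw an index $i$ with probability $|b_i|/\|b\|_1$, and form $\|b\|_1\operatorname{sign}(b_i)$ times the $i$-th basis vector. This random vector has mean $b$. The average $Z$ of $s$ independent copies has at most $s$ nonzero entries. With $J=H-\lambda_sI$,

$$0\le\mathbb E\,Z^\top JZ\le\Big(1-\frac1s\Big)b^\top Jb+\frac hs\|b\|_1^2 .$$

Rearranging proves the lemma. ∎

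Let $\mathcal F_l$ be generated by the seed and the weights in $S_1,\dots,S_l$. Put $b_l=\mathbb E[e\mid\mathcal F_l]-\mathbb E[e\mid\mathcal F_{l-1}]$. Orthogonality of martingale differences gives

$$\mathrm{Err}\ge\sum_l\mathbb E\,b_l^\top Hb_l,\qquad \sum_l\mathbb E\|b_l\|_2^2=\sum_j\mathbb E\operatorname{Var}(e_j\mid\mathcal F_0)\ge\frac n{12}.\tag{3}$$

The last inequality holds because a variable $\xi$ that is uniform modulo 1 satisfies $\mathbb E(\xi-a)^2\ge\mathbb E\operatorname{dist}(\xi-a,\mathbb Z)^2=1/12$ for every $a$.

Let $\tilde w$ be $w$ with the block $S_l$ resampled. Then $b_l=\mathbb E[e(w)-e(\tilde w)\mid\mathcal F_l]$. Outside $S_l$, the difference inside this expectation equals $Q(w)-Q(\tilde w)$. Applying Cauchy–Schwarz on $S_l$ and Jensen's inequality outside it,

$$\mathbb E\|b_l\|_1^2\le2k\,\mathbb E\|b_l\|_2^2+2\,\mathrm{Spill}(S_l)^2 .$$

Lemma 1 and the first part of (3) now give

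$$\mathrm{Err}\ge\Big(\lambda_s-\frac{2hk}{s-1}\Big)\sum_l\mathbb E\|b_l\|_2^2-\frac{2h}{s-1}\sum_l\mathrm{Spill}(S_l)^2 .$$

If the first coefficient is nonnegative, the second part of (3) completes the proof. Otherwise the claimed bound is negative and holds trivially. ∎

## C Upper Bounds

### C.1 Error and Spill of a Harmonic Quantizer

Set $U_p=0$ for $p>P$, and define

$$L_p=I+U_p,\qquad M_{ji}=2\sum_p(U_p)_{ji}^2,\qquad \Lambda=\sum_{l\ge0}\|M^l\|_{1\to1},\qquad \tau_i=\max_p\|(U_p)_{\cdot i}\|_2^2 .$$

The sum defining $\Lambda$ is finite because $M$ is strictly lower triangular.

**Lemma 2 (Second moments).** *Every harmonic quantizer satisfies*

$$\mathrm{Err}=\sum_{p\ge1}\sigma_p^2\operatorname{tr}(HL_pL_p^\top).$$

*Moreover, with $A_S^2=\frac{n\Lambda}3\sum_{i\in S}\tau_i$, we have $\overline{\mathrm{Spill}}(S)\le A_S$ and $\mathrm{Spill}(S)\le A_S+\sqrt{A_S}$.*

*Proof.* Given $u_{<j}$, the variable $y_j$ is uniform modulo 1. Hence the fractional parts of $y_1,\dots,y_n$ are independent and uniform. The variables $\varphi_p(y_i)$ are therefore orthogonal over all pairs $(p,i)$. Applying $\varphi_p$ entrywise,

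$$e=(\lfloor y\rceil-y)+\sum_pU_p\varphi_p(y)=\sum_{p\ge1}L_p\varphi_p(y)$$

in $L^2$. The error formula follows.

Now run the quantizer with the same $u$ on vectors $w,w'$ that agree outside $S$. Put $d_j=y_j'-y_j$ and $c_j=d_j-(w_j'-w_j)$. Both are functions of $u_{<j}$, and

$$c_j=\sum_{i<j}\sum_p(U_p)_{ji}\big[\varphi_p(y_i+d_i)-\varphi_p(y_i)\big].$$

Given $u_{<i}$, the bracket is a sinusoid of frequency $p$ in the uniform phase $y_i$. It has mean zero and second moment $2\sin^2(\pi pd_i)/(\pi p)^2$. Different frequencies are conditionally orthogonal, and the terms for different $i$ are martingale differences. Thus

$$\mathbb E\,c_j^2=\sum_{i<j}\sum_p(U_p)_{ji}^2\ \mathbb E\,\frac{2\sin^2(\pi pd_i)}{\pi^2p^2}.\tag{4}$$

For $i\in S$, bound the fraction by $4\sigma_p^2$. For $i\notin S$, bound it by $2d_i^2=2c_i^2$. With $z_j=\mathbb E\,c_j^2$, this gives the entrywise inequality

$$z\le a+Mz,\qquad a_j=\sum_{i\in S}\sum_p4\sigma_p^2(U_p)_{ji}^2 .$$

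Here $\|a\|_1\le\frac13\sum_{i\in S}\tau_i$. Since $M$ is nonnegative and nilpotent, iterating gives $\|z\|_1\le\Lambda\|a\|_1$. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{j\notin S}|c_j|\Big)^2\le n\|z\|_1\le A_S^2.\tag{5}$$

For $j\notin S$, let $N_j=|Q_j(w')-Q_j(w)|$. Given $u_{<j}$, it takes the values $\lfloor|c_j|\rfloor$ and $\lceil|c_j|\rceil$, with mean $|c_j|$ and variance at most $|c_j|$. The bound on the mean spill follows from (5). The sum $\sum_{j\notin S}(N_j-|c_j|)$ consists of martingale differences, so its second moment is at most $\mathbb E\sum_{j\notin S}|c_j|\le A_S$. The triangle inequality in $L^2$ gives the last claim. ∎

**Lemma 3 (Feedback matrices).** *Let $A\succ0$ and $L=I+U(A)$. On $T=\{i+1,\dots,n\}$, column $i$ of $U(A)$ equals $-A_{TT}^{-1}A_{Ti}$. Moreover,*

$$LL^\top\preceq(\max_iA_{ii})\,A^{-1}.$$

*Proof.* Optimality of column $i$ says that $AL_{\cdot i}$ vanishes on $T$, which is the stated formula. Later columns of $L$ are supported in $T$, so $\Delta=L^\top AL$ is diagonal. The $i$-th basis vector is feasible for column $i$, so $\Delta_{ii}\le A_{ii}$. The inequality follows from $A^{-1}=L\Delta^{-1}L^\top$. ∎

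Let $G$ be a shaping matrix and $\lambda>0$. Since $G$ and $H$ have the same range, the matrix $L=I+U(G+\lambda I)$ satisfies

$$\operatorname{tr}(HLL^\top)\le(1+\lambda)\operatorname{tr}\big(H(G+\lambda I)^{-1}\big)\le(1+\lambda)\Gamma.\tag{6}$$

GPTQ minimizes the left side over all unit lower triangular $L$. Letting $\lambda\downarrow0$ shows that its error is at most $\Gamma/12$.

### C.2 Proof of Theorem 3

**Property 1.** Use Lemma 2, inequality (6), and $\sum_{p>P}\sigma_p^2\le1/(2\pi^2P)$. Since $K/4\le P\le K$,

$$\mathrm{Err}\le\Gamma\sum_{p\le P}\frac{1+4p}{2\pi^2p^2}+\frac{K\Gamma}{2\pi^2P}\le\frac\Gamma{12}\Big(1+\frac{24}{\pi^2}(2+\ln K)\Big)\le\frac{\Gamma}{12}(6+3\ln K).$$

**Property 2.** Write $G_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^r$ and $\|v_i\|_2\le1$. Put $Y_i=\sum_{j>i}v_jv_j^\top$. If $V$ has columns $v_{i+1},\dots,v_n$, Lemma 3 gives

$$\|(U_p)_{\cdot i}\|_2^2=v_i^\top V(V^\top V+4pI)^{-2}V^\top v_i=v_i^\top Y_i(Y_i+4pI)^{-2}v_i .$$

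For every $t>0$ and $p\ge1$,

$$\sum_{q\ge1}\frac t{(t+4q)^2}\le\int_0^\infty\frac{t\,dq}{(t+4q)^2}=\frac14,\qquad \frac t{(t+4p)^2}\le\frac1{16}.$$

Apply these bounds to the eigenvalues of $Y_i$. The first gives $\|M\|_{1\to1}\le\frac12$, and hence $\Lambda\le2$. The second gives $\tau_i\le\frac1{16}$. Lemma 2 then yields $A_S^2\le kn/24$.

**Property 3.** Let $\alpha_i=v_i^\top(Y_i+4I)^{-1}v_i$. Then $\tau_i\le\alpha_i\le\frac14$, and so $\tau_i\le\frac98\ln(1+\alpha_i)$. By the matrix determinant lemma and the AM–GM inequality,

$$\prod_i(1+\alpha_i)=\det(I+Y_0/4)\le\Big(1+\frac n{4r}\Big)^r .$$

The average of $A_S^2$ is at most $\frac{2k}3\sum_i\tau_i\le\frac34kr\ln(1+\frac n{4r})$.

**Property 4.** Lemma 3 gives $(L_pL_p^\top)_{jj}\le1+\frac1{4p}$. Row $j$ of $U_p$ therefore has norm at most $1/(2\sqrt p)$.

The feedback $y_j-w_j+u_j$ is a sum over $i<j$ of independent centered variables. The $i$-th is bounded in magnitude by $\beta_i=\sum_p|(U_p)_{ji}|/(\pi p)$. By Minkowski's inequality,

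$$\|\beta\|_2\le\frac1{2\pi}\sum_{p\ge1}p^{-3/2}<\frac12 .$$

Hoeffding's inequality shows that the feedback exceeds $t$ in magnitude with probability at most $2e^{-2t^2}$. Rounding adds at most $\frac12$. ∎

### C.3 Proof of Theorem 4

For $i\notin T$, define

$$D_i(T)=\min\{v^\top Hv:\ v_i=1,\ \operatorname{supp}v\subseteq T\cup\{i\}\}.$$

Let $\psi_i(\theta)$ be its expectation when $T$ contains each other index independently with probability $\theta$. The function $\psi_i$ is nonnegative and nonincreasing, and $\psi_i(0)=H_{ii}$. Generating a random order from independent uniform times shows that

$$12E_{\rm GPTQ}=\sum_i\int_0^1\psi_i(\theta)\,d\theta .$$

Assign the coordinates independently and uniformly to $B$ ordered blocks. Let $T_i$ be the union of the blocks after that of $i$. Then

$$\mathbb E\,D_i(T_i)=\frac1B\sum_{b=0}^{B-1}\psi_i(b/B)\le\int_0^1\psi_i(\theta)\,d\theta+\frac{H_{ii}}B .$$

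Fix an assignment for which $\sum_iD_i(T_i)$ is at most its mean, and order the coordinates by block. Let column $i$ of $I+U$ attain $D_i(T_i)$. Take $P=B$ and $U_1=\dots=U_P=U$. By Lemma 2,

$$\mathrm{Err}\le\frac1{12}\sum_iD_i(T_i)+\frac{\operatorname{tr}H}{2\pi^2B}\le E_{\rm GPTQ}+\frac2BE_{\rm RTN}.$$

Each minimizing column has squared norm at most $H_{ii}/\lambda_{\min}(H)\le\kappa$. Hence $\tau_i\le\kappa$ and $\|M\|_{1\to1}\le2B\kappa$. Feedback goes only to strictly later blocks, so $M^B=0$ and $\Lambda\le2(2B\kappa)^{B-1}$. It follows that $A_S^2\le(2B\kappa)^Bkn$ whenever $|S|\le k$. Lemma 2 completes the proof. ∎

## D Random Hessians

### D.1 Proof of Proposition 1

Orthogonalize the columns of $X$ from last to first. This gives Bartlett's decomposition $X^\top X=R^\top R$, where $R$ is lower triangular with independent entries. Here $R_{ji}\sim\mathcal N(0,1)$ for $i<j$, and $R_{jj}^2\sim\chi^2_{n+j}$.

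The matrix $L=I+U(H)$ satisfies $RL=\operatorname{diag}(R_{jj})$. Together with $e=L(\lfloor y\rceil-y)$, this gives

$$y_j=w_j-u_j-\frac1{R_{jj}}\sum_{i<j}R_{ji}e_i .$$

Compare the two runs. We have $|e_1'-e_1|=\frac12$, and for $i>1$ the difference $e_i'-e_i$ is the change in code $i$. Let $T_j$ be $\frac14$ plus the number of changed codes among $2,\dots,j$. Then $\sum_{i\le j}(e_i'-e_i)^2\ge T_j$ and $\frac14\le T_j\le n$.

For $j\ge2$, condition on $u_{<j}$ and the first $j-1$ rows of $R$, and write $T=T_{j-1}$. Then $|y_j'-y_j|\ge\sqrt T\,|Z|/R_{jj}$, where $Z$ is a standard Gaussian independent of $R_{jj}$. Averaging over $u_j$, code $j$ changes with probability $\min\{1,|y_j'-y_j|\}$. Since $\min\{1,t\}\ge t/\sqrt{1+t^2}$, the conditional probability of a change is at least

$$\sqrt{\frac Tn}\ \mathbb E\frac{|Z|}{\sqrt{Z^2+R_{jj}^2/n}}\ \ge\ \sqrt{\frac Tn}\cdot\frac{\mathbb E|Z|}2=\sqrt{\frac T{2\pi n}} .$$

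The inequality is Jensen's, applied under the law reweighted by $|Z|$. Under that law $Z^2$ has mean 2 and $R_{jj}^2/n$ has mean at most 2.

A change increases $\sqrt T$ by $\sqrt{T+1}-\sqrt T\ge1/((1+\sqrt5)\sqrt T)$. Each step therefore increases $\mathbb E\sqrt{T_j}$ by at least $1/(9\sqrt n)$. By Jensen's inequality, for $n\ge2$,

$$\mathbb E\,T_n-\frac14\ \ge\ \Big(\frac12+\frac{n-1}{9\sqrt n}\Big)^2-\frac14\ \ge\ \frac n{81}.\qquad∎$$

The same decomposition gives the ratio used in Section 4.1. In any fixed order, 12 times the GPTQ error equals $\sum_jR_{jj}^2/(2n)$. This has mean $(3n+1)/4$ and variance $O(1)$. Averaging over orders does not increase the variance, and $\operatorname{tr}H/n\to1$ in probability. Hence $E_{\rm GPTQ}/E_{\rm RTN}\to3/4$.

### D.2 Proof of Corollary 1

The upper bound is Theorem 4 with $B=\lceil2/\varepsilon\rceil$.

For the lower bound, scale $H$ so that $\operatorname{tr}H=n$. Then $\|H\|\le\kappa$. For a fixed unit vector $v$, the value $v^\top Hv$ is a $2\kappa$-Lipschitz function of the uniform unit vector $Ov$, and its mean is 1. Concentration on the sphere gives

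$$\Pr\big(|v^\top Hv-1|>\varepsilon/8\big)\le2\exp(-c_0\varepsilon^2n/\kappa^2)$$

for an absolute constant $c_0>0$.

There are at most $(en/s)^s$ coordinate subspaces of dimension $s$. The unit sphere of each has a $\frac14$-net with at most $9^s$ points. The norm of a symmetric form is at most twice its largest absolute value on such a net.

Take $s=\lfloor c_1n\rfloor$ with $c_1=c_1(\kappa,\varepsilon)$ small enough. By a union bound, with probability at least $1-2e^{-c_1n}$, every $s\times s$ principal submatrix of $H$ has spectrum in $[1-\varepsilon/4,\,1+\varepsilon/4]$. In particular, $\lambda_s\ge1-\varepsilon/4$ and $h\le2$.

Let $1\le k\le\varepsilon c_1n/32$. Then $s-1\ge c_1n/2$ and $2hk/(s-1)\le\varepsilon/4$. Partition $[n]$ into at most $2n/k$ masks of size at most $k$. Theorem 2 gives

$$\mathrm{Err}\ge\frac n{12}\Big(1-\frac\varepsilon2-\frac{192\,\mathrm{Spill}_k^2}{c_1kn}\Big).$$

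If $\mathrm{Err}\le(1-\varepsilon)n/12$, then $\mathrm{Spill}_k^2\ge\varepsilon c_1kn/384$. ∎
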